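# Coding for Parallel Channels with an Arbitrary Mapper: Capacity-Achieving Linear Codes with Bounded Encoding Complexity

Claude

*Autonomous unpublished manuscript*

## Abstract

Bounds on maximum-likelihood (ML) decoding over parallel channels are usually averaged over a random assignment of code bits to channels. This paper removes that average. For every rate $0<R<1$, we give an ensemble of binary linear codes whose encoder uses $O(\log(2/R))$ binary additions per code bit, irrespective of the block length $n$ and of the gap to capacity. With probability tending to one, a single code from the ensemble has the following properties for all sequences of memoryless binary-input output-symmetric channels at once, provided that the receiver knows the channel of each bit. Its equivocation is within $o(n)$ bits of the minimum allowed by the total capacity. If the Bhattacharyya constants are bounded away from one, its ML block error probability satisfies Gallager's random coding bound, up to a subexponential factor, for $\rho$ in an interval $[0,\rho_0]$ independent of $n$. In particular, its attainable region over parallel Gaussian channels is the whole capacity region under every mapper. The same code meets the Gilbert–Varshamov bound and achieves the list-decoding capacity for worst-case errors and erasures, with a list size depending only on the gap. The construction is randomized, and no efficient decoder is claimed.

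*Index Terms:* Attainable channel region, encoding complexity, Gallager bound, linear codes, list decoding, maximum-likelihood decoding, parallel channels, split weight enumerator.

# 1 Introduction

Puncturing, block fading and multi-carrier signaling all send different bits of a codeword through different channels. Performance then depends on the *mapper*, the rule which assigns bits to channels. The natural bounds involve the split weight enumerator of the code with respect to this mapper, which is rarely available.

Liu, Spasojević and Soljanin [2] avoided this difficulty by averaging over a random mapper. Sason and Goldenberg [1] optimized the resulting Gallager bounds. For two parallel Gaussian channels, they found an accumulate-repeat-accumulate ensemble whose attainable region comes within 0.05 dB of the capacity limit. Their work leads to the following question. Can a code of comparable encoding complexity, a bounded number of operations per bit, attain the entire capacity region for *every* mapper?

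Bounded complexity is known to suffice when the mapper is random. It was achieved for the erasure channel in [3]. For general symmetric channels, Hsu and Anastasopoulos [4] achieved capacity under ML decoding with graphs of bounded complexity. Kasai did so with MacKay–Neal codes of fixed degrees [5], and also under iterative decoding by spatial coupling [6]. Druk and Ishai [7] constructed linear-time encodable ensembles with the average distance spectrum of random linear codes. These analyses do not cover all mappers. There are exponentially many mappers, and near capacity an ensemble average decays too slowly for a union bound over them. The distinction is real: Section 7 shows that the accumulate-based ensembles of [1] lose a linear number of information bits when an arbitrarily small, suitably chosen fraction of their code bits is erased.

Other work addresses unfavorable assignments. The polar codes of [8] tolerate any permutation of a fixed number of channels among prescribed blocks of bits. Ahlswede's elimination technique [9] handles arbitrary assignments by letting part of the message select the code, but it gives up linearity and bounds only the error probability averaged over messages. Closest to our results are worst-case guarantees from list decoding. Random linear codes achieve the list-decoding capacity [10]. So do low-density parity-check (LDPC) codes [11] and random puncturings of low-bias codes [12]. In [11] the check degree grows as the gap to capacity shrinks, and in [12] the bias must tend to zero. The linear-time erasure codes of Alon and Luby [13] also have a complexity which grows as the gap shrinks.

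We answer the question affirmatively. For each rate $R$, we obtain codes with $O(\log(2/R))$ additions per code bit which are chosen *before* the channels and the mapper. Their equivocation is optimal to within $o(n)$ on every sequence of symmetric channels. On any fixed finite set of symmetric channels of positive capacity, their ML block error probability decays exponentially under every mapper whose limiting average capacity exceeds $R$. Some restriction on useless channels is unavoidable for block error. The codes also achieve the list-decoding capacity. We know of no earlier binary codes which do so with an encoding complexity per bit independent of the gap.

The encoder is a precoder followed by sparse random parity checks, an architecture due to [4] and [14]. It is also a random puncturing in the sense of [12], but with a bias that stays fixed. Our contribution is the analysis. Zyablov and Pinsker [10] extract linearly independent words from a long list. We extract words which cannot be approximated by *any* coordinatewise function of their predecessors. On such sequences, a sparse encoder of fixed degree behaves like a fully random linear map, however long the sequence is.

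Section 2 gives the model and the ensemble. Section 3 bounds all split weight enumerators simultaneously, and Section 4 derives the bounds on equivocation and error probability. Worst-case errors and erasures are treated in Section 5, and attainable regions in Section 6. Section 7 makes the comparison with LDPC and accumulate-based codes, and Section 8 summarizes. An expansion lemma is proved in the Appendix.

# 2 Preliminaries

Logarithms are to base 2, $h$ is the binary entropy function, $t^+=\max(t,0)$, and $[m]=\{1,\dots,m\}$. The rate $R\in(0,1)$ is fixed, $k=\lceil Rn\rceil$, and $\delta_{\rm GV}\in(0,\frac12)$ solves $h(\delta_{\rm GV})=1-R$.

## 2.1 System Model

A uniformly distributed codeword $X$ of a binary linear $(n,k)$ code $\mathcal C$ is transmitted, and $Y$ is received. Bit $i$ passes through a memoryless binary-input output-symmetric (MBIOS) channel $W_i$. The channels are independent and known to the receiver. For continuous outputs, sums are read as integrals.

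The model of [1], [2] is the case where there are $J$ channels and a mapper partitions $[n]$ into sets $\mathcal I(1),\dots,\mathcal I(J)$ of sizes $n_1,\dots,n_J$. The *split weight enumerator* $A_{w_1,\dots,w_J}$ counts the codewords having weight $w_j$ on $\mathcal I(j)$ for every $j$.

We write $P_{\rm e}$ for the ML block error probability, counting ties as errors. It is the same for all transmitted codewords. A bound valid for all mappers therefore also covers a mapper chosen with knowledge of the message.

## 2.2 Channel Parameters

For an MBIOS channel $W$, let $C(W)$ be its capacity and $\bar W(y)=\frac12(W(y|0)+W(y|1))$. The Bhattacharyya constant and Gallager's function [18] are

$$
\gamma(W)=\sum_y\sqrt{W(y|0)W(y|1)},\qquad
E_0(\rho,W)=-\log\sum_y\Big(\tfrac12W(y|0)^{\frac1{1+\rho}}+\tfrac12W(y|1)^{\frac1{1+\rho}}\Big)^{1+\rho}.
$$

Recall that $E_0(0,W)=0$, that its derivative at zero is $C(W)$, and that $C(W)>0$ exactly when $\gamma(W)<1$. The information density is

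$$
\imath(x;y)=\sum_{i=1}^n\imath_i(x_i;y_i),\qquad
\imath_i(x_i;y_i)=\log\frac{W_i(y_i|x_i)}{\bar W_i(y_i)}\le1. \tag{1}
$$

For each $y$, the function $x\mapsto2^{\imath(x;y)-n}$ is a product distribution on $\mathbb F_2^n$.

## 2.3 The Ensemble

We use the following result of Spielman [16]. There are absolute constants $K\ge1$ and $0<\delta\le\frac12$ such that, for every $k$, some linear map $F:\mathbb F_2^k\to\mathbb F_2^N$ with $k\le N\le Kk$ is computable with at most $Kk$ binary additions and satisfies

$$
\delta N\le {\rm wt}(Fu)\le(1-\delta)N\qquad\text{for all }u\ne0. \tag{2}
$$

Arbitrary $k$ is reached by padding the message, and the upper inequality is ensured by appending zero coordinates. Any precoder with these properties will do. In particular, one may use an asymptotically good repeat-accumulate-accumulate code [17]. The whole encoder then consists of repetitions, interleavers, accumulators and single parity checks.

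Put

$$
d=\Big\lceil\frac2\delta\Big(16K+5+\log\frac1R\Big)\Big\rceil. \tag{3}
$$

For each $i\in[n]$, draw *taps* $a_{i,1},\dots,a_{i,2d}\in[k]$ and $b_{i,1},\dots,b_{i,d}\in[N]$, all independently and uniformly. The encoder $G$ is defined by

$$
(Gu)_i=\sum_{s=1}^{2d}u_{a_{i,s}}+\sum_{s=1}^{d}(Fu)_{b_{i,s}}\pmod 2, \tag{4}
$$

and $\mathcal C$ is its image. Encoding takes at most $(K+3d)n=O(n\log(2/R))$ additions, with an absolute implied constant.

## 2.4 Empirical Entropy

For words $z^1,\dots,z^r\in\mathbb F_2^m$, let $\hat H(z^1,\dots,z^r)$ be the entropy of the column $(z^1_I,\dots,z^r_I)$, where $I$ is uniform on $[m]$. There are at most $(m+1)^{2^r}$ column types, and a type of entropy $H$ is realized by at most $2^{mH}$ tuples. Hence

$$
\sum_{z^1,\dots,z^r\in\mathbb F_2^m}2^{-m\hat H(z^1,\dots,z^r)}\le(m+1)^{2^r}. \tag{5}
$$

# 3 A Bound on the Split Weight Enumerators for All Mappers

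For a product distribution $P=P_1\times\dots\times P_n$ on $\mathbb F_2^n$, define

$$
M(P,m)=\big|\{c\in\mathcal C:\ P(c)\ge2^{-m}\}\big|.
$$

We bound this quantity for all $P$ at once. Split weight enumerators are a special case.

## 3.1 An Expansion Property of the Taps

The first lemma compares the bias which reaches the code bits with the bias present in the message.

**Lemma 1.** There is an event $\mathcal G$ of probability $1-O(1/n)$ on which the following holds. For all functions $\beta:[k]\to[0,1]$ and $\beta':[N]\to[0,1]$ with $\sum_t\beta'(t)\le(1-\delta)N$,

$$
\sum_{i=1}^n\ \prod_{s=1}^{2d}\beta(a_{i,s})\prod_{s=1}^d\beta'(b_{i,s})\ \le\ \frac12\sum_{t=1}^k\beta(t)^2. \tag{6}
$$

*Proof.* See the Appendix. □

## 3.2 Unpredictable Sequences of Messages

Let $u^1,\dots,u^r$ be messages, and put $v^j=Fu^j$. Call the sequence *unpredictable* if, for every $j\le r$ and every function $f:\mathbb F_2^{j-1}\to\mathbb F_2$,

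$$
\big|\{t\in[N]:\ v^j_t\ne f(v^1_t,\dots,v_t^{j-1})\}\big|\ge\delta N/2. \tag{7}
$$

For $j=1$ the function is a constant. Thus, by (2), each nonzero message is an unpredictable sequence of length one.

**Lemma 2.** Every set of more than $2^{2^r}$ messages contains an unpredictable sequence of length $r$.

*Proof.* Choose the messages one at a time. At step $j$ there are $2^{2^{j-1}}$ functions $f$. For each of them at most one message violates (7), since two such messages would have precoded words at distance less than $\delta N$. Some message in the set is therefore available. □

The next lemma is the central estimate. For a fully random linear map, the expected number of linearly independent $r$-tuples with a prescribed image is at most $2^{-r(n-k)}$.

**Lemma 3.** For every $r\ge1$ and all $x^1,\dots,x^r\in\mathbb F_2^n$, the probability that $\mathcal G$ occurs and some unpredictable sequence satisfies $Gu^j=x^j$ for all $j$ is at most

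$$
(k+1)^{2^r}\,2^{-r(n-k)}.
$$

*Proof.* Fix an unpredictable sequence. For each $j$, partition $[k]$ into cells according to the pattern $(u^1_t,\dots,u^{j-1}_t)$. Let $\beta_j(t)$ be the average of $(-1)^{u^j_{t'}}$ over the positions $t'$ in the cell of $t$. Define $\beta'_j$ on $[N]$ in the same way from $v^1,\dots,v^j$. These functions do not depend on the taps.

Take $f$ in (7) to be the majority value of $v^j$ in each cell. It makes $\frac12\sum_t(1-|\beta_j'(t)|)$ mistakes, so

$$
\sum_t|\beta'_j(t)|\le(1-\delta)N. \tag{8}
$$

We now reveal the taps gradually. Let $\mathcal F_j$ be the $\sigma$-field generated by the bits $u^l_{a_{i,s}}$ and $v^l_{b_{i,s}}$, for all $i,s$ and all $l\le j$. Given $\mathcal F_{j-1}$, the taps are independent, and each is uniform on a known cell. Hence the bits of $Gu^j$ are conditionally independent, and $(-1)^{(Gu^j)_i}$ has conditional mean

$$
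B_{ij}=\prod_{s=1}^{2d}\beta_j(a_{i,s})\prod_{s=1}^d\beta'_j(b_{i,s}).
$$

Each $B_{ij}$ is $\mathcal F_{j-1}$-measurable, and

$$
\Pr(Gu^j=x^j\mid\mathcal F_{j-1})=\prod_{i=1}^n\frac{1+(-1)^{x^j_i}B_{ij}}2\le2^{-n}\exp\Big(\sum_i|B_{ij}|\Big).
$$

Let $\mathcal G_j$ be the event $\sum_i|B_{ij}|\le\frac12\sum_t\beta_j(t)^2$. It belongs to $\mathcal F_{j-1}$, and it contains $\mathcal G$ by (6) and (8). The event $\{Gu^j=x^j\}$ belongs to $\mathcal F_j$. Replacing $\mathcal G$ by $\bigcap_j\mathcal G_j$ and conditioning successively gives

$$
\Pr(\mathcal G,\ Gu^j=x^j\text{ for all }j)\le2^{-rn}\prod_{j=1}^r\exp\Big(\frac12\sum_t\beta_j(t)^2\Big). \tag{9}
$$

Pinsker's inequality gives $e^{\beta^2/2}\le2^{1-h((1-\beta)/2)}$ for $|\beta|\le1$. Moreover, with $I$ uniform on $[k]$,

$$
\frac1k\sum_t h\Big(\frac{1-\beta_j(t)}2\Big)=H(u^j_I\mid u^1_I,\dots,u_I^{j-1}).
$$

By the chain rule, the right side of (9) is at most $2^{-r(n-k)}\,2^{-k\hat H(u^1,\dots,u^r)}$. Summing over the sequences and applying (5) proves the lemma. □

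## 3.3 Derivation of the Counting Bound

Let $\mathcal E$ be the event that every unpredictable sequence, of every length $r\ge1$, satisfies

$$
n\hat H(Gu^1,\dots,Gu^r)>r(n-k)-3\cdot2^r\log(n+1). \tag{10}
$$

By (5), at most $(n+1)^{-2\cdot2^r}2^{r(n-k)}$ tuples of words have an entropy small enough to violate (10). Lemma 3 gives

$$
\Pr(\mathcal G\setminus\mathcal E)\le\sum_{r\ge1}(n+1)^{-2^r}\le\frac1n.
$$

Neither a channel nor a mapper appears in the definition of $\mathcal E$. For the rest of this subsection, assume that $\mathcal E$ occurs and that $n$ is large.

*Minimum distance.* For $r=1$, (10) says that every $u\ne0$ satisfies

$$
h\big({\rm wt}(Gu)/n\big)>1-\frac kn-\frac{6\log(n+1)}n.
$$

Thus $G$ is injective, and the minimum distance is at least $(\delta_{\rm GV}-o(1))n$.

*Small values of $m$.* For any product distribution $P$ and any words $x^1,\dots,x^r$,

$$
n\hat H(x^1,\dots,x^r)\le n\log(r+1)-\sum_{j=1}^r\log P(x^j). \tag{11}
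$$

To see this, consider the distribution $\pi(z)=\big[(r+1)\binom r{{\rm wt}(z)}\big]^{-1}$ on $\mathbb F_2^r$. Words of equal weight have equal probability under $P_i^{\otimes r}$, so $\pi(z)\ge P_i^{\otimes r}(z)/(r+1)$ for all $i$ and $z$. Gibbs' inequality bounds the left side of (11) by $-\sum_i\log\pi(x^1_i,\dots,x^r_i)$, and (11) follows.

Put $\varepsilon_r=\frac1r\log(2r+2)$, and suppose that $3\cdot2^r\log(n+1)\le n$. Then

$$
M(P,m)\le2^{2^r}\qquad\text{whenever } m\le n-k-\varepsilon_rn. \tag{12}
$$

Otherwise, Lemma 2 supplies an unpredictable sequence whose $r$ codewords all have probability at least $2^{-m}$. By (11) they satisfy $n\hat H\le r(n-k)-n$, contradicting (10).

*Arbitrary values of $m$.* Take $r=\lfloor\frac12\log n\rfloor$ and $m_0=n-k-\varepsilon_rn\ge0$. For $m\le m_0$, (12) gives $M(P,m)\le2^{\sqrt n}$.

For $m>m_0$, put $\tau=2^{m_0-m}$. Given a codeword $c$ with $P(c)\ge2^{-m}$, find the largest $t\in\{0,\dots,n-1\}$ for which its prefix of length $t$ has probability greater than $\tau$. Assign to $c$ its prefix of length $t+1$. At most $2n/\tau$ prefixes can be assigned.

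The assigned prefix either has probability at most $\tau$ or is the whole word. Conditioning $P$ on it therefore gives a product distribution under which $c$ has probability at least $2^{-m_0}$. By (12), at most $2^{\sqrt n}$ codewords are assigned to each prefix. Hence

$$
M(P,m)\le2n\,2^{m-m_0}\,2^{\sqrt n}.
$$

For this value of $r$, set $\Delta_n=\varepsilon_rn+\sqrt n+\log(2n)$.

## 3.4 The Main Result of Section 3

We have proved the following theorem.

**Theorem 1 (Simultaneous counting bound).** Fix $0<R<1$. With probability $1-O(1/n)$, the code defined by (4) has dimension $k$, has minimum distance at least $(\delta_{\rm GV}-o(1))n$, and satisfies the following for every product distribution $P$.

1. The bound (12) holds for every $r\ge1$ with $3\cdot2^r\log(n+1)\le n$.
2. For every $m\ge0$,
$$
M(P,m)\le2^{(m-n+k)^++\Delta_n},\qquad \Delta_n=O\Big(\frac{n\log\log n}{\log n}\Big). \tag{13}
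$$

In particular, choose $P_i(1)=w_j/n_j$ for $i\in\mathcal I(j)$. Then every mapper, onto any number of channels, satisfies

$$
A_{w_1,\dots,w_J}\le2^{\Delta_n}\max\Big\{1,\ 2^{\sum_jn_jh(w_j/n_j)-(n-k)}\Big\}.
$$

# 4 Equivocation and Gallager's Bound for an Arbitrary Mapper

In this section, $\mathcal C$ is any linear $(n,k)$ code satisfying (13), and $W_1,\dots,W_n$ are arbitrary MBIOS channels. Define

$$
\kappa=\min_{c\in\mathcal C\setminus\{0\}}\ \frac1n\sum_{i:\,c_i=1}\big(1-\gamma(W_i)\big). \tag{14}
$$

## 4.1 Equivocation

Let $T=\min\{k,\lceil(k-\imath(X;Y))^+\rceil\}$. Given $Y=y$ and $T=t$, at most $2^{t+\Delta_n}$ codewords are possible. This is trivial for $t=k$. For $t<k$, it is (13) with $P(x)=2^{\imath(x;y)-n}$ and $m=n-k+t$. Therefore

$$
H(X|Y)\le\log(k+1)+\mathbb E T+\Delta_n. \tag{15}
$$

By symmetry, the variables $\imath_i(X_i;Y_i)$ are independent, with means $C(W_i)$. Each variance is at most

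$$
\mathbb E(1-\imath_i)^2\le2\max_{0<p\le1}p\log^2p<3.
$$

It follows that

$$
\mathbb ET\le1+\Big(k-\sum_iC(W_i)\Big)^++\sqrt{3n}. \tag{16}
$$

In the other direction, $H(X|Y)\ge(k-\sum_iC(W_i))^+$ for every code, because $I(X;Y)\le\sum_iC(W_i)$.

## 4.2 Decoding Errors at Large Information Density

Pernice, Sprumont and Wootters [15] showed that list decodability and a growing minimum distance imply reliable decoding on the $q$-ary symmetric channel. We need a quantitative statement of this kind for unequal channels.

**Lemma 4.** If the all-zero codeword is sent, then for every integer $s\ge0$,

$$
\Pr\big(\text{error},\ \imath(0;Y)\ge k+s\big)\le8n^2\,2^{\Delta_n}\,2^{-\kappa s/2}.
$$

*Proof.* The cases $s=0$ and $s>n$ are trivial. Otherwise, independently of $Y$, partition $[n]$ uniformly at random into $\lceil n/s\rceil$ parts of nearly equal size. Every part has size between $\lfloor s/2\rfloor$ and $s$. For a part $S$, put

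$$
\Gamma(c,S)=\prod_{i\in S:\,c_i=1}\gamma(W_i),\qquad
\mathcal L_S=\Big\{c\in\mathcal C:\ \sum_{i\notin S}\imath_i(c_i;Y_i)\ge k\Big\}.
$$

Apply (13), with $m=n-k$, to the product distribution which is uniform on $S$ and has factors $2^{\imath_i(\cdot\,;Y_i)-1}$ elsewhere. It gives $|\mathcal L_S|\le2^{\Delta_n}$.

For fixed $c\ne0$, Maclaurin's inequality gives $\mathbb E\,\Gamma(c,S)\le(1-\kappa)^{\lfloor s/2\rfloor}$ for each part. By Markov's inequality, with probability at least $\frac12$ all parts satisfy

$$
\Gamma(c,S)\le\theta:=2n\,e^{-\kappa\lfloor s/2\rfloor}. \tag{17}
$$

Suppose that the event in the lemma occurs. As a function of $Y$ alone, select a codeword $c\ne0$ which is at least as likely as zero. Then $\imath(c;Y)\ge k+s$, so (1) shows that $c\in\mathcal L_S$ for every part $S$. Also, at least one part satisfies

$$
\prod_{i\in S}W_i(Y_i|c_i)\ge\prod_{i\in S}W_i(Y_i|0). \tag{18}
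$$

The partition is independent of the selected codeword. Hence the probability in the lemma is at most twice the probability that some part $S$ and some $c\in\mathcal L_S$ satisfy both (17) and (18).

Fix the partition, a part $S$, and the outputs outside $S$. These determine $\mathcal L_S$. By the Bhattacharyya bound, each member $c$ satisfies (18) with conditional probability at most $\Gamma(c,S)$. A union bound now shows that the probability in the lemma is at most $2n\,2^{\Delta_n}\theta$, which is at most the stated bound. □

## 4.3 Choice of the Tilting Measures

Fix $0\le\rho\le1$, put $\lambda=1/(1+\rho)$, and define

$$
g_i(y)=\tfrac12\big(W_i(y|0)^\lambda+W_i(y|1)^\lambda\big),\qquad
Q_i(y|x)=2^{E_0(\rho,W_i)}\,W_i(y|x)^\lambda g_i(y)^\rho .
$$

Each $Q_i$ is an MBIOS channel whose log-likelihood ratio is $\lambda$ times that of $W_i$. The ML error event is therefore the same for both sequences of channels. The information density of $Q_i$ is $\log(W_i^\lambda/g_i)$. Writing $\imath_Q$ for the sum of these densities at the all-zero word, a change of measure gives

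$$
P_{\rm e}=2^{\rho k-\sum_iE_0(\rho,W_i)}\ \mathbb E_Q\big[2^{\rho(\imath_Q-k)}\,\mathbf 1\{\text{error}\}\big]. \tag{19}
$$

We next check that

$$
1-\gamma(Q_i)\ge\tfrac18\big(1-\gamma(W_i)\big). \tag{20}
$$

For a channel $W$ with natural log-likelihood ratio $\ell$,

$$
1-\gamma(W)=\sum_y\bar W(y)\big(1-\operatorname{sech}(\ell(y)/2)\big).
$$

Since $E_0\ge0$, we have $\bar Q_i\ge g_i^{1+\rho}\ge\bar W_i/2$. Since $\lambda\ge\frac12$, we also have

$$
1-\operatorname{sech}(\lambda t)\ge1-\operatorname{sech}(t/2)\ge\tfrac14(1-\operatorname{sech}t).
$$

With $z=\cosh(t/2)\ge1$, the last inequality reduces to $3z^2-z-2\ge0$. This proves (20).

Thus the parameter (14) of the channels $Q_i$ is at least $\kappa/8$. If $\rho\le\kappa/16$, Lemma 4 bounds the expectation in (19) by

$$
1+\sum_{s=0}^{n-k}2^{\rho(s+1)}\cdot8n^2\,2^{\Delta_n}\,2^{-\kappa s/16}\le17n^3\,2^{\Delta_n}. \tag{21}
$$

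## 4.4 The Main Result of Section 4

Equations (15), (16), (19) and (21) yield the following theorem.

**Theorem 2 (Bounds for an arbitrary mapper).** Let $\mathcal C$ be a linear $(n,k)$ code satisfying (13). For every sequence of MBIOS channels $W_1,\dots,W_n$,

$$
0\le H(X|Y)-\Big(k-\sum_{i=1}^nC(W_i)\Big)^+\le\Delta_n+\sqrt{3n}+\log(2n+2). \tag{22}
$$

Moreover, with $\kappa$ as in (14),

$$
P_{\rm e}\le17n^3\,2^{\Delta_n}\cdot2^{\rho k-\sum_{i=1}^nE_0(\rho,W_i)},\qquad0\le\rho\le\kappa/16. \tag{23}
$$

For the codes of Theorem 1, $\kappa\ge(\delta_{\rm GV}-o(1))(1-\max_i\gamma(W_i))$.

*Discussion.* Some dependence on poor channels is necessary in (23). By the Plotkin bound, every linear code of rate $R$ has a nonzero word of weight at most $(\frac{1-R}2+o(1))n$. Erase its support and leave the other bits noiseless. The total capacity exceeds $k$ by a linear amount, yet every decoder errs with probability at least $\frac12$. The equivocation bound (22) needs no such restriction.

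# 5 Special Cases: Worst-Case Errors and Erasures

Every word in a Hamming ball of radius $pn$, with $p\le\frac12$, has probability at least $2^{-nh(p)}$ when the bits of the center are flipped independently with probability $p$. Similarly, the words consistent with a pattern of $\eta n$ erasures all have probability $2^{-\eta n}$ under one product distribution.

By (12), the codes of Theorem 1 are therefore list decodable from every fixed error fraction $p<\delta_{\rm GV}$ and every fixed erasure fraction $\eta<1-R$, for large $n$. The list size is at most $2^{2^r}$, for any $r$ such that $\varepsilon_r$ is smaller than the gap $1-R-h(p)$ or $1-R-\eta$.

If the gap is specified in advance, the list can be shortened to the size given by the argument of [10] for fully random linear codes. The complexity remains bounded.

**Corollary 1.** Fix $0<R<1$ and $0<\varepsilon<(1-R)/2$, and define $p\in(0,\frac12)$ by $h(p)=1-R-2\varepsilon$. For large $n$, there is a linear $(n,k)$ code which is list decodable both from $pn$ errors and from $(1-R-2\varepsilon)n$ erasures, with list size at most $2^{\lceil1/\varepsilon\rceil+1}$. Its encoder uses $O(n\log(2/R))$ additions, with an absolute implied constant.

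*Proof.* Take an encoder $G'$ from Theorem 1 at rate $R+\varepsilon$. Write its dimension as $k+m$, so that $|m-\varepsilon n|\le1$. Consider all Hamming balls of radius $pn$ and all coordinate subspaces of dimension at most $(1-R-2\varepsilon)n$. There are at most $2^{n+1}$ such sets. By (12), each contains at most $L_0$ codewords, where $L_0$ depends only on $\varepsilon$.

Put $D=\lceil1/\varepsilon\rceil+2$ and $w=\lceil D/\delta\rceil$. Define a linear map $\sigma:\mathbb F_2^k\to\mathbb F_2^m$ by letting each output bit be the sum of $w$ independently and uniformly chosen coordinates of $Fu$. Encode $u$ as $G'(u,\sigma(u))$. The extra cost is at most $Kk+mw=O(n)$.

For linearly independent $u^1,\dots,u^D$, Fourier inversion and (2) show that one output bit of $\sigma$ takes $D$ prescribed values on them with probability at most

$$
2^{-D}+(1-2\delta)^w\le2^{1-D}.
$$

Hence the probability that one of our sets contains $D$ linearly independent words of the new subcode is at most $2^{n+1}L_0^D\,2^{-(D-1)m}$, which tends to zero. Outside this event, each set contains at most $2^{D-1}$ words of the subcode. This also covers erasures, since an erasure list is a coset of the subcode supported on the erased positions. □

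# 6 Attainable Channel Regions

We return to $J$ fixed MBIOS channels $V_1,\dots,V_J$, used in limiting proportions $\alpha_1,\dots,\alpha_J$. As in [1], [2], a tuple of channels is *attainable* if $P_{\rm e}\to0$, and the attainable region is the closure of the set of such tuples.

**Theorem 3 (Capacity under every mapper).** For each $0<R<1$, there is a sequence of binary linear codes of limiting rate $R$, encodable with $O(\log(2/R))$ additions per code bit, with the following property. Let $V_1,\dots,V_J$ be any MBIOS channels of positive capacity, and put

$$
\rho_0=\frac{\delta_{\rm GV}}{16}\Big(1-\max_j\gamma(V_j)\Big)>0.
$$

Then every sequence of mappers with $n_j/n\to\alpha_j$ satisfies

$$
\liminf_{n\to\infty}-\frac1n\log P_{\rm e}\ \ge\ \max_{0\le\rho\le\rho_0}\Big\{\sum_{j=1}^J\alpha_jE_0(\rho,V_j)-\rho R\Big\}. \tag{24}
$$

The right side is positive whenever $\sum_j\alpha_jC(V_j)>R$. In particular, for parallel binary-input Gaussian channels, the attainable region under every such sequence of mappers is exactly

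$$
\Big\{(V_1,\dots,V_J):\ \sum_{j=1}^J\alpha_jC(V_j)\ge R\Big\}.
$$

*Proof.* For each large $n$, choose a code satisfying Theorem 1. Every fixed $\rho<\rho_0$ is eventually admissible in (23), whatever the mapper. Since $\Delta_n=o(n)$, continuity in $\rho$ gives (24). The expression in braces vanishes at zero and has derivative $\sum_j\alpha_jC(V_j)-R$ there, which proves positivity.

Conversely, Fano's inequality excludes tuples whose average capacity is below $R$. Finally, every Gaussian tuple of average capacity at least $R$ is a limit of tuples with positive signal-to-noise ratios and average capacity above $R$. □

For discrete channels and rational $\alpha_j$, the supremum of the expression in (24) over all $\rho\ge0$ is the sphere-packing exponent of the corresponding product channel [18, Chapter 5]. Whenever this supremum is attained in $[0,\rho_0]$, the exponent of our codes under their worst mapper equals that of the best code under its best mapper.

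# 7 Comparison with LDPC and Accumulate-Based Codes

Two elementary arguments show that the familiar low-complexity ensembles do not satisfy (22).

## 7.1 LDPC Codes

**Proposition 1.** Suppose that a code has a parity-check matrix with $n-k$ independent rows of average weight $w$. Then some assignment of $k$ noiseless channels and $n-k$ useless channels gives

$$
H(X|Y)\ge\min\{n-k,\lfloor k/w\rfloor\}.
$$

*Proof.* Let $t$ be this minimum. The $t$ lightest rows involve at most $tw\le k$ positions. Assign the noiseless channels to a set of $k$ positions containing them. The received bits obey $t$ independent constraints, so $I(X;Y)\le k-t$. □

An excess equivocation of at most $\varepsilon n$ for all channel sequences therefore requires $w=\Omega(1/\varepsilon)$. For a single fixed channel, a density of order $\log(1/\varepsilon)$ suffices to come within $\varepsilon$ of capacity [19].

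## 7.2 Accumulate-Based Codes

The three accumulate-based ensembles of [1] have $n=3k$. After an optional precoder, which accumulates some of the information bits, the resulting $k$ bits are repeated $q$ times, uniformly interleaved, and accumulated. Either $q=3$ and all accumulator outputs are sent, or $q=6$ and the information bits are sent together with every third output.

**Proposition 2.** Fix $0<\eta<\frac13$. In each of these ensembles, one can choose at most $2\eta n+1$ positions of each code whose erasure leaves an ensemble-average equivocation of at least $(\eta^q-o(1))k$, even when all other bits are noiseless.

*Proof.* Let $T$ be the set of repeated bits whose $q$ copies all fall in the last $\lfloor\eta qk\rfloor$ interleaver positions. Then $|T|\le\eta k$ and $\mathbb E|T|=(\eta^q-o(1))k$. The codewords whose repeated bits vanish outside $T$ form a subcode of dimension $|T|$. Its support contains at most $3\eta k+1$ accumulator outputs and at most $2|T|$ information bits. Erase this support. □

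The conclusion persists for Gaussian channels. Replacing the erasures by channels of capacity $\xi$ lowers the equivocation by at most $\xi n$, and adding noise to the other bits cannot lower it.

# 8 Summary

A precoder of linear minimum distance, followed by random parity checks of fixed degree, gives a linear code which needs no random mapper. One such code has asymptotically optimal equivocation on every sequence of MBIOS channels. On any fixed finite set of MBIOS channels of positive capacity, it is reliable under ML decoding for every mapper whose limiting average capacity exceeds its rate. It also achieves the list-decoding capacity. Its encoding complexity per bit depends only on the rate.

We have not optimized the constants in (3) or (23). It remains open whether these guarantees can be combined with an explicit construction or with efficient decoding, and whether bounded encoding complexity permits lists of size $O(1/\varepsilon)$ for errors at gap $\varepsilon$.

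# Appendix: Proof of Lemma 1

For $T\subseteq[k]$, let $e_1(T)$ count the indices $i$ with $a_{i,1},\dots,a_{i,d}\in T$. Let $e_2(T)$ count those with $a_{i,d+1},\dots,a_{i,2d}\in T$. For $T\subseteq[N]$, let $e_3(T)$ count those with $b_{i,1},\dots,b_{i,d}\in T$. Define $\mathcal G$ as the event that

$$
e_1(T),\,e_2(T)\le|T|/4\quad\text{for all }T\subseteq[k]\text{ with }|T|\le k/2, \tag{A.1}
$$

$$
e_3(T)\le k/16\quad\text{for all }T\subseteq[N]\text{ with }|T|\le(1-\delta/2)N. \tag{A.2}
$$

## A.1 Probability of the Event

Let $1\le t\le k/2$ and $m=\lfloor t/4\rfloor+1$. The probability that $e_1$ violates (A.1) on some set of size $t$ is at most

$$
\binom kt\binom nm\Big(\frac tk\Big)^{dm}
\le\Big[\frac{4e^5}R\Big(\frac tk\Big)^{d-5}\Big]^m
\le\Big(\frac tk\Big)^m\le\frac tk\,2^{-\lfloor t/4\rfloor}.
$$

We used $t<4m$, $n\le k/R$, $4e^5<2^{10}$ and $d\ge16+\log(1/R)$. The sum over $t$ is $O(1/k)$, and the same holds for $e_2$.

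Now let $m=\lfloor k/16\rfloor+1$, so that $N\le16Km$. By (3), the probability that (A.2) fails is at most

$$
2^N\binom nm(1-\delta/2)^{dm}\le\Big[2^{16K}\,\frac{16e}R\,e^{-\delta d/2}\Big]^m\le2^{-m}.
$$

Thus $\Pr(\mathcal G)=1-O(1/n)$.

## A.2 Derivation of (6)

Assume that $\mathcal G$ occurs and that $n$ is large; the finitely many smaller lengths are absorbed in the $O(1/n)$ term. Write $\Sigma$ for the left side of (6), and put $\mu=\sum_t\beta(t)^2$.

Suppose first that $\mu\le k/4$. Form a random set $T\subseteq[k]$ by including each $t$ independently with probability $\beta(t)^2$. Drop the factors $\beta'$ and apply $xy\le\frac12(x^2+y^2)$ to the two groups of message taps. This gives

$$
\Sigma\le\frac12\sum_i\Big(\prod_{s\le d}\beta(a_{i,s})^2+\prod_{s>d}\beta(a_{i,s})^2\Big)\le\frac12\,\mathbb E\big[e_1(T)+e_2(T)\big].
$$

Repeated taps only make the products smaller. The size of $T$ has mean $\mu$ and variance at most $\mu$. By (A.1) and Chebyshev's inequality,

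$$
\Sigma\le\frac\mu4+n\Pr(|T|>k/2)\le\frac\mu4+\frac{16n\mu}{k^2}\le\frac\mu2.
$$

Suppose now that $\mu>k/4$. Drop the factors $\beta$ instead, and form $T\subseteq[N]$ by including each $t$ independently with probability $\beta'(t)$. Its size has mean at most $(1-\delta)N$ and variance at most $N/4$. By (A.2) and Chebyshev's inequality,

$$
\Sigma\le\mathbb E\,e_3(T)\le\frac k{16}+\frac n{\delta^2N}\le\frac k8\le\frac\mu2.
$$

This proves (6) in both cases. □
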